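\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kone}{\kappa_{\rm one}}
\newcommand{\kall}{\kappa_{\rm all}}

\title{The Price of a Single Anchor in Spectral Permutation Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods for permutation synchronization round the blocks of a leading eigenspace against an anchor. The vanilla method takes the first block as the anchor. Nguyen and Zhang aggregated all blocks instead, and proved that their estimator attains the minimax rate. We determine how much the choice matters. Let $d$ be the size of the permutations and $\lambda$ the signal-to-noise ratio. Although a single anchor doubles the noise variance, the vanilla method also attains the minimax exponent $\lambda/2$ whenever $d=o(\lambda)$. For fixed $d$, its risk exceeds that of the aggregated method by an explicit multiple of $\lambda^{(d-1)/2}$, and the ratio of the two losses has a limit law with infinite mean. When $d$ is proportional to $\lambda$ the gap becomes exponential, and we find the exact exponents of the vanilla method. The absence of an exponential gap in fixed dimension depends on the group: among finite reflection groups it occurs exactly for the products of groups of types $A$, $D$ and $E$.
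\end{abstract}

\section{Introduction}
Permutation synchronization asks for $n$ permutations given noisy measurements of their pairwise ratios. It is the standard formulation of multi-way matching in computer vision, and is commonly solved by a spectral method \cite{PKS,SHSS,Ling}. An eigenspace is determined only up to a rotation, so the method needs an anchor to fix the rotation before rounding. Nguyen and Zhang \cite{NZ} pointed out that the usual anchor passes its own noise to every estimate. They designed a more accurate anchor and proved that the resulting method is minimax optimal. This leaves a natural question: was the usual method suboptimal, and by how much? We answer it in this paper.

\paragraph{Problem Formulation.}
Let $\Pi_d$ be the group of $d\times d$ permutation matrices and let $Z_1^*,\dots,Z_n^*\in\Pi_d$. For $j<k$ we observe
\begin{equation}\label{eq:model}
X_{jk}=A_{jk}\big(Z_j^*Z_k^{*\top}+\sigma W_{jk}\big),
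\end{equation}
where the $A_{jk}$ are Bernoulli$(p)$, the entries of the $W_{jk}$ are standard normal, and all these variables are independent. We extend $A$, $W$ and $X$ to symmetric matrices whose diagonal blocks are zero. The loss and the signal-to-noise ratio are
\[
\ell(Z)=\min_{P\in\Pi_d}\frac1n\sum_{j=1}^n\mathbb I\{Z_j\ne Z_j^*P^\top\},\qquad \lambda=\frac{np}{\sigma^2}.
\]
The parameters $p,\sigma,d$ may depend on $n$.

\paragraph{Spectral Methods.}
Let $U\in\mathbb R^{nd\times d}$ hold the top $d$ eigenvectors of $X$, and let $U_1,\dots,U_n$ be its blocks. \emph{Rounding} a matrix $Y$ means choosing $P\in\Pi_d$ to maximize $\ip PY$. The \emph{vanilla estimator} $\tilde Z$ has $\tilde Z_1=I$ and obtains $\tilde Z_j$, $j\ge2$, by rounding $U_jU_1^\top$. The estimator $\hat Z$ of \cite{NZ} rounds $U_jM^\top$, where the rows of $M/\sqrt n$ are optimal $d$-means centers for the rows of $U$.

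It is shown in \cite{NZ} that $\E\ell(\hat Z)\le e^{-(1-o(1))\lambda/2}+n^{-8}$ if $\lambda\gg d^3$ and $np\gg\log^3n+d^2\log n$. This matches the minimax lower bound $e^{-(1+o(1))\lambda/2}$ of \cite{GZ}, in the form quoted in \cite{NZ}. The case against $\tilde Z$ rests on simulations and on a first-order expansion, in which $U_jU_1^\top$ carries the noise of two blocks. Doubling the variance in this way would reduce the exponent to $\lambda/4$.

\paragraph{Statistical Optimality.}
Our first result shows that the exponent is not reduced at all.

\begin{theorem}\label{thm:intro}
Assume $np/\log^3n\to\infty$, $2\le d\le n$ and $d/\lambda\to0$. For every fixed $K>0$, the vanilla estimator satisfies
\[
\E\ell(\tilde Z)\le\exp\Big(-(1-o(1))\frac{np}{2\sigma^2}\Big)+n^{-K}.
\]
\end{theorem}

Thus $\tilde Z$ has the guarantee proved for $\hat Z$, under weaker assumptions on $d$. The condition $d/\lambda\to0$ cannot be relaxed (Theorem~\ref{thm:growing}).

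The anchor does matter on a finer scale. Let $d$ be fixed and $\lambda=O(\log n)$, a range that contains the exact recovery threshold. We find both risks up to a factor $1+o(1)$ and obtain
\[
\frac{\E\ell(\tilde Z)}{\E\ell(\hat Z)}\sim\frac{2\sqrt\pi}{\Gamma(d/2)}\Big(\frac\lambda8\Big)^{(d-1)/2}
\]
(Theorem~\ref{thm:risk}). This ratio diverges, yet in a typical sample the two losses differ only by a bounded factor. That factor has a heavy-tailed limit law (Theorem~\ref{thm:law}). Finally, Theorem~\ref{thm:group} computes the exponent of a single anchor for every finite group of orthogonal matrices. For signed permutations, for example, a single anchor multiplies the exponent by $2-\sqrt2$.

\paragraph{Related Literature.}
Earlier guarantees for a single anchor do not identify an error exponent. Under uniform corruption, Ling \cite{Ling} proves exact recovery at a near-optimal order of signal strength, for a variant that first orthogonalizes the blocks. In the same model, Huroyan and Lerman \cite{HL} bound the risk of $\tilde Z$ by a multiple of $d$ over the signal-to-noise ratio. In model \eqref{eq:model}, the minimax exponent is attained by the iterative method of \cite{GZ} when $p=1$, and by $\hat Z$. For group-valued Gaussian mixtures, Xie and Huo \cite{XH} show that learning the template from the whole sample multiplies the Poisson intensity of errors by a deterministic factor. The factor caused by a single anchor is random.

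Our proofs use the resolvent description of outlier eigenvectors \cite{BN,KY}, Gaussian integration by parts as in \cite{KKP}, and the leave-one-out argument \cite{AFWZ,Ling,NZ}. Gaussian fluctuations of eigenvector entries are known in related models \cite{LCC}. Here we need a joint approximation of several blocks that keeps exponentially small probabilities up to a factor $1+o(1)$. After this approximation, the vanilla rule becomes differential detection in the sense of communication theory. It is classical that differential detection loses no exponent for binary phase-shift keying, and loses a constant factor for larger phase alphabets \cite{Proakis,PRR}. Our calculations for one reflection and for one plane rotation recover those facts.

\paragraph{Notation.}
We write $|\cdot|$, $\|\cdot\|$ and $\fn\cdot$ for the Euclidean, operator and Frobenius norms. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. For a column $Y$ of blocks, $\|Y\|_\infty=\max_k\|Y_k\|$. The orthogonal group is $\Od$, the all-ones matrix is $J_d$, and $Q(t)=\p(\mathcal N(0,1)>t)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $\Rightarrow$ for convergence in distribution.

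\section{A Gaussian Description of the Blocks}
Throughout the paper we assume
\begin{equation}\label{eq:A}
\lambda\to\infty,\qquad np/\log^3n\to\infty,\qquad 2\le d\le n,\qquad d/\lambda\to\gamma\in[0,1).
\end{equation}
Replacing $X_{jk}$ by $Z_j^{*\top}X_{jk}Z_k^*$ preserves the law of the noise and the losses of all estimators considered here. We therefore take $Z_j^*=I$. Let $U^*$ have all blocks equal to $I/\sqrt n$, put $H=U^\top U^*$, and let $O\in\Od$ be a polar factor of $H$. Define
\[
s=\lambda-d,\qquad V_j=\sqrt{n\lambda/s}\;U_jO,\qquad \varepsilon=\Big(1+\frac{\log n}\lambda\Big)\sqrt{\frac{\log n}{np}}.
\]
Then $V_jV_1^\top$ is a positive multiple of $U_jU_1^\top$. Also $\varepsilon\to0$, and $\varepsilon=o(1/\lambda)$ if $\lambda=O(\log n)$.

\begin{proposition}\label{prop:gauss}
Assume \eqref{eq:A} and fix $m$ and $K$. There is a constant $C$ such that the following holds for large $n$ and every set $S$ of $m$ indices. On an extension of the probability space there are independent standard Gaussian $d\times d$ matrices $\Xi_j$, $j\in S$, such that, with $\bar V_j=I+\Xi_j/\sqrt s$ and with probability at least $1-n^{-K}$,
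\[
\max_{j\in S}\|V_j-\bar V_j\|\le C\varepsilon,\qquad \Big\|\frac1n\sum_{j=1}^nV_j-I\Big\|\le C\varepsilon .
\]
\end{proposition}

\subsection{Intuition}
The margin of the truth over a competitor $R$ is
\[
f_R(V,V')=\ip{I-R}{VV'^\top}=\tr\big(V^\top(I-R)V'\big).
\]
The vanilla estimator errs at $j$ if $f_R(V_j,V_1)<0$ for some $R$. For fixed $d$, Proposition~\ref{prop:gauss} says that a configuration with \emph{cost} $\mathcal J=\sum_{j\in S}\fn{V_j-I}^2$ has probability about $e^{-\mathcal Js/2}$. So we look for the cheapest error.

A transposition is a reflection $I-2uu^\top$ with $u=(e_a-e_b)/\sqrt2$. We denote its margin by $f_u$. It equals $2\ip xy$, where $x=V^\top u$ and $y=V'^\top u$. With a perfect anchor $y=u$, the cheapest error is $x=0$, at cost $1$. With a noisy anchor, the linearized margin vanishes at $x=y=u/2$, at cost $1/2$. The true margin is still positive there. In fact
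\begin{equation}\label{eq:thales}
|x-u|^2+|y-u|^2=1+|x+y-u|^2-2\ip xy ,
\end{equation}
so an error again costs at least $1$. The quadratic term restores everything that the linearization appears to lose. What changes is the set of cheapest errors. It is now the whole sphere $\{x+y=u,\ x\perp y\}$, of dimension $d-1$, and this produces the factor $\lambda^{(d-1)/2}$.

Longer cycles do become cheaper, because the two blocks can rotate in opposite directions. The cost of a $3$-cycle falls from $3/2$ to exactly $1$. Theorem~\ref{thm:intro} therefore holds with nothing to spare, and Section~\ref{sec:group} shows that its analogue fails for other groups.

\section{Theoretical Guarantees}
We first compare the two estimators for fixed $d$. We then let $d$ grow, and finally change the group. All results in this section concern the range $\lambda=O(\log n)$.

\subsection{Exact Risks}
Put $r_n=\binom d2Q(\sqrt{\lambda-d})$.

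\begin{theorem}\label{thm:risk}
Assume \eqref{eq:A}, with $d$ fixed and $\lambda=O(\log n)$. Then
\[
\E\ell(\hat Z)\sim r_n,\qquad \E\ell(\tilde Z)\sim\frac{2\sqrt\pi}{\Gamma(d/2)}\Big(\frac\lambda8\Big)^{(d-1)/2}r_n .
\]
\end{theorem}

The first statement removes the $o(1)$ from the exponent of \cite{NZ}. For $d=2$ the second reads $\E\ell(\tilde Z)\sim\frac12e^{1-\lambda/2}$.

\subsection{Distribution of the Loss}
Let $\mathcal U=\{(e_a-e_b)/\sqrt2:a<b\}$. For a $d\times d$ matrix $\Xi$ define
\[
\rho(\Xi)=\binom d2^{-1}\sum_{u\in\mathcal U}\exp\Big(\frac12\big|(I-uu^\top)\Xi^\top u\big|^2\Big),
\]
and write $\rho=\rho(\Xi)$ when $\Xi$ is standard Gaussian.

\begin{theorem}\label{thm:law}
Under the assumptions of Theorem~\ref{thm:risk}, the following hold.
\begin{enumerate}
\item[(i)] If $nr_n\to\infty$, then $\ell(\hat Z)/r_n\to1$ in probability and $\ell(\tilde Z)/\ell(\hat Z)\Rightarrow\rho$.
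\item[(ii)] If $nr_n\to\nu\in[0,\infty)$, then $n\ell(\hat Z)\Rightarrow{\rm Poisson}(\nu)$, and $n\ell(\tilde Z)$ converges in distribution to a mixed Poisson variable with intensity $\nu\rho$.
\end{enumerate}
\end{theorem}

Each summand of $\rho$ has the law of $\exp(\chi^2_{d-1}/2)$. Hence $\rho>1$ almost surely and $\E\rho=\infty$. In case (i), aggregation is strictly better with probability tending to one, while the diverging ratio of risks comes from rare bad anchors. For $d=2$ the median of $\rho$ is about $1.26$ and its $99$th percentile is about $28$. This is consistent with the large trial-to-trial variation of $\tilde Z$ reported in \cite{NZ}.

Each estimator recovers $Z^*$ exactly with probability tending to one if and only if $nr_n\to0$, that is, $\lambda+\log\lambda-2\log n\to\infty$. Inside the critical window, the success probabilities tend to $e^{-\nu}$ for $\hat Z$ and to $\E e^{-\nu\rho}$ for $\tilde Z$.

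\subsection{Growing Dimension}
Define
\[
\Psi(\tau)=(1-\gamma)\frac{2\tau}{1+\tau}+\gamma\log(1-\tau^2),\qquad \psi(\gamma)=\sup_{0\le\tau<1}\Psi(\tau).
\]
We do not analyze $d$-means for growing $d$. For comparison we use a simpler aggregated anchor: let $\check Z_j$ be the rounding of $U_j\check M^\top$, where $\check M=n^{-1/2}\sum_k\tilde Z_k^\top U_k$.

\begin{theorem}\label{thm:growing}
Assume \eqref{eq:A} and $\lambda=O(\log n)$. Then
\begin{equation}\label{eq:annealed}
\E\ell(\tilde Z)=\exp\big(-(\psi(\gamma)+o(1))\lambda/2\big).
\end{equation}
For every $\zeta>0$, with probability tending to one,
\begin{equation}\label{eq:quenched}
\ell(\tilde Z)\le e^{-((1-\gamma)^2-\zeta)\lambda/2},\qquad \ell(\check Z)\le e^{-(1-\gamma-\zeta)\lambda/2}.
\end{equation}
If $\limsup(1-\gamma)^2\lambda/\log n<2$, then also $\ell(\tilde Z)\ge e^{-((1-\gamma)^2+\zeta)\lambda/2}$ with probability tending to one.
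\end{theorem}

Clearly $\psi(0)=1$. For $\gamma>0$, the concave function $\Psi$ is maximized at the positive root $\tau_*$ of $\gamma\tau^2+\tau=1-\gamma$. Using $\log(1-\tau_*^2)<-\tau_*^2$ we get
\[
\psi(\gamma)<(1-\gamma)\tau_*<(1-\gamma)^2<1-\gamma .
\]
So for $\gamma>0$ the risk of $\tilde Z$ is exponentially larger than its typical loss. Below the exact recovery threshold, which for $\tilde Z$ is $(1-\gamma)^2\lambda=2\log n$, that loss is in turn exponentially larger than the loss after aggregation.

\subsection{Other Finite Groups}\label{sec:group}
Replace $\Pi_d$ by a fixed nontrivial finite group $\G\subset\Od$ in the model, the loss and the rounding. As the aggregated estimator $Z^{\rm all}$, take the $Z$-component of a minimizer of $\sum_j\fn{\sqrt n\,U_jM^\top-Z_j}^2$ over $Z\in\G^n$ and $M\in\Od$. For $R\in\Od$, let $c_1,\dots,c_d\in[0,1]$ be the singular values of $(I-R)/2$, and put
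\[
\Delta(R)=\sum_ic_i^2=\frac12\tr(I-R),\qquad \phi_R(\tau)=\sum_i\frac{2\tau(1-\tau)c_i^2}{1-\tau^2c_i^2},\qquad \kappa(R)=\sup_{0\le\tau<1}\phi_R(\tau).
\]
Let $\kall$ and $\kone$ be the minima of $\Delta(R)$ and $\kappa(R)$ over $R\in\G\setminus\{I\}$.

\begin{theorem}\label{thm:group}
Assume \eqref{eq:A} and $\lambda=O(\log n)$.
\begin{enumerate}
\item[(i)] We have $\E\ell(Z^{\rm all})=e^{-(\kall+o(1))\lambda/2}$ and $\E\ell(\tilde Z)=e^{-(\kone+o(1))\lambda/2}$. Moreover $\kall/2<\kone\le\kall$.
\item[(ii)] If $\G$ is generated by reflections, then $\kone=\kall$ if and only if $\G$ is simply laced, that is, a product of Weyl groups of types $A$, $D$ and $E$.
\item[(iii)] For the group of all signed permutation matrices, $\kall=1$ and $\kone=2-\sqrt2$.
\end{enumerate}
\end{theorem}

The group $\Pi_d$ has type $A_{d-1}$. The factor $1/2$ suggested by linearization is never attained by a finite group.

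\section{Proofs}
\subsection{Preliminaries and Useful Inequalities}
Constants $c,C$ do not depend on $n$, but may depend on $\gamma,m,K$, and on $d$ when $d$ is fixed. Let $\ell_0$ be the fraction of indices at which an estimator differs from $I$. Since $\ell$ is one minus the frequency of the most common estimate,
\begin{equation}\label{eq:loss}
\ell_0(1-\ell_0)\le\ell\le\ell_0,\qquad\text{and}\quad\ell=\ell_0\ \text{ if }\ \ell_0\le1/2 .
\end{equation}
Our estimates are uniform in the choice of distinct indices. To bound the risk, it therefore suffices to bound $\p(\tilde Z_2\ne I)$ from above and $\p(\tilde Z_2\ne I,\tilde Z_3=I)$ from below.

A standard Gaussian matrix satisfies $\p(\|\Xi\|\ge2\sqrt d+t)\le e^{-t^2/2}$. By Proposition~\ref{prop:gauss}, outside an \emph{exceptional event} of probability at most $n^{-K}+e^{-K\lambda}$, we have $\|\bar V_j\|\le C$ for $j\in S$ and, if $1\in S$,
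\begin{equation}\label{eq:transfer}
\|V_jV_1^\top-\bar V_j\bar V_1^\top\|\le C\varepsilon .
\end{equation}
This changes the margin of a $k$-cycle by at most $Ck\varepsilon$. If $\lambda=O(\log n)$, the exceptional probability can be made smaller than any fixed power of $e^{-\lambda}$, and we neglect it without further comment.

The margin of a permutation is the sum of the margins of its cycles. Hence only cycles need to be considered, and there are at most $d^k$ cycles of length $k$. Given $\bar V_1$, the other $\bar V_j$ are independent, and
\begin{equation}\label{eq:cond}
f_R(\bar V_j,\bar V_1)\ \text{ has law }\ \mathcal N\Big(\tr\big((I-R)\bar V_1\big),\ \fn{(I-R)\bar V_1}^2/s\Big).
\end{equation}
Write $\bar f_R=f_R(\bar V_2,\bar V_1)$. The following four lemmas are proved in Section~\ref{sec:helper}.

\begin{lemma}\label{lem:laplace}
For $R\in\Od$ and $0\le\tau<1$,
$\ \E e^{-\tau s\bar f_R/2}=e^{-s\phi_R(\tau)/2}\prod_i(1-\tau^2c_i^2)^{-d/2}$.
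\end{lemma}

\begin{lemma}\label{lem:cycle}
Let $R$ be a $k$-cycle. Then
\begin{align}
\E e^{-\tau s\bar f_R/k}&\le(1-2\tau^2/k)^{-d/2}e^{-s\tau/(1+\tau)}&&\text{if }0\le\tau\le1\text{ and }2\tau^2<k,\label{eq:short}\\
\E e^{-\tau s\bar f_R/2}&\le e^{-k\tau(s-\tau\lambda)/2}&&\text{if }0\le\tau\le1/2 .\label{eq:long}
\end{align}
Equality holds in \eqref{eq:short} when $k=2$.
\end{lemma}

\begin{lemma}\label{lem:transp}
Let $d$ be fixed, let $t_n=o(1/s)$ have either sign, and put $\mathcal A_{u,j}=\{f_u(\bar V_j,\bar V_1)\le t_n\}$. For $u\in\mathcal U$,
\[
\p(\mathcal A_{u,2})\sim q_n:=\frac{(s/8)^{d/2-1}}{2\Gamma(d/2)}\,e^{-s/2}.
\]
If $u'\in\mathcal U$, $j\in\{2,3\}$ and $(u',j)\ne(u,2)$, then $\p(\mathcal A_{u,2}\cap\mathcal A_{u',j})=o(q_n)$.
\end{lemma}

\begin{lemma}\label{lem:anchor}
Under the assumptions of Theorem~\ref{thm:risk}, fix $K$. With probability at least $1-e^{-K\lambda}$, there is $\hat P\in\Pi_d$ such that $\sqrt{\lambda/s}\,\hat P^\top MO=I+O(\varepsilon+\lambda^{-2})$.
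\end{lemma}

\subsection{Proof of Proposition~\ref{prop:gauss}}
Put $L=\log n$, $D=np$, $\delta=\sqrt{L/D}$, $\mu=1+\sqrt{L/\lambda}$ and $\gamma_n=d/\lambda$. Then $\mu^2\delta\le2\varepsilon\to0$. In this proof, ``with high probability'' means with probability at least $1-n^{-K}$ for each fixed $K$. Polynomially many such events may be intersected. Write
\[
X/D=U^*U^{*\top}+E,\quad E=N+B\otimes I_d,\quad N=\frac{(A\otimes J_d)\circ W}{\sqrt{\lambda D}},\quad B=\frac{A-pJ_n}D ,
\]
where $\circ$ is the entrywise product. We use two known inequalities.
\begin{itemize}
\item Matrix Bernstein \cite[Theorem 1.6]{Tropp}. Let $Y_k$ be independent centered $q\times q$ matrices with $\|Y_k\|\le b$, and let $\|\sum\E Y_kY_k^\top\|$ and $\|\sum\E Y_k^\top Y_k\|$ be at most $v$. Then $\p(\|\sum Y_k\|\ge t)\le2q\exp(-t^2/(2v+2bt/3))$.
\item \cite[Theorem 1.1]{BvH}. Let $Y$ be a symmetric $q\times q$ matrix whose entries on and above the diagonal are independent $\mathcal N(0,v_{ab})$. For $0<t\le1/2$,
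\[
\E\|Y\|\le(1+t)\Big(2\max_a\Big(\sum_bv_{ab}\Big)^{1/2}+6\max_{a,b}\Big(\frac{v_{ab}\log q}{\log(1+t)}\Big)^{1/2}\Big).
\]
\end{itemize}

\paragraph{Step 1. Norms.}
With high probability, all degrees of $A$ equal $D(1+O(\delta))$ and $\|B\|\le C\delta$. Given such an $A$, the variances $v_{ab}$ of the entries of $N$ satisfy $v_{ab}\le1/(\lambda D)$ and $\sum_bv_{ab}=\gamma_n(1+O(\delta))$. Set
\[
\eta=(1-\sqrt\gamma)^2/10,\qquad z_1=2\sqrt\gamma+\eta,\qquad z_0=1+\gamma_n=z_1+9\eta+o(1).
\]
The second inequality above and Gaussian concentration give $\|N\|,\|E\|<z_1$ with high probability. Then $G(z)=(z-E)^{-1}$ is bounded on the complex disc $\Omega=\{|z-z_0|\le\eta\}$, and so are the resolvents of all principal submatrices of $E$.

\paragraph{Step 2. The resolvent is nearly scalar.}
For $|z|\ge z_1+2\eta$ let $g(z)=2/\big(z(1+\sqrt{1-4\gamma_n/z^2})\big)$. Then $g=1/(z-\gamma_ng)$ and $\gamma_n|g|^2\le4\gamma_n/|z|^2\le1-c$. We claim that, for any deterministic matrix $Y$ with at most $md$ orthonormal columns, with high probability
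\begin{equation}\label{eq:iso}
\sup_{z\in\Omega}\|Y^\top G(z)Y-g(z)I\|\le C\delta .
\end{equation}

Condition on $A$ as in Step 1. Let $\chi$ take values in $[0,1]$, be Lipschitz, equal $1$ on $[0,z_1]$, and vanish beyond $z_1+\eta$. Put $F=\chi(\|N\|)(z-N)^{-1}$. This matrix is bounded, and it is a $C/\sqrt{\lambda D}$-Lipschitz function of the Gaussian variables. Conjugation by a diagonal sign matrix preserves the law of $N$. Hence $\E F$ is diagonal, with entries $g_a$ say.

Apply Gaussian integration by parts to the identity $zF=\chi(\|N\|)I+NF$. The derivative of $F_{ba}$ in $N_{ab}$ equals $F_{aa}F_{bb}+F_{ba}^2$ on $\{\|N\|<z_1\}$, and is bounded elsewhere. We have $\sum_bv_{ab}|F_{ba}|^2\le C/(\lambda D)$. By the Poincar\'e inequality, also $|{\rm Cov}(F_{aa},F_{bb})|\le C/(\lambda D)$. Therefore
\[
zg_a=1+g_a\sum_bv_{ab}g_b+O(\delta),\qquad\text{so}\qquad g_a-g=g\,g_a\sum_bv_{ab}(g_b-g)+O(\delta).
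\]
The function $e(z)=\max_a|g_a-g|$ thus satisfies $e\le(1-c)e+Ce^2+C\delta$. It is continuous on the connected set $\{|z|\ge z_1+2\eta\}$ and vanishes at infinity. It follows that $e\le C\delta$.

Gaussian concentration and a $1/4$-net of the unit sphere give $\|Y^\top(F-\E F)Y\|\le C\sqrt{(d+L)/(\lambda D)}\le C\delta$ with high probability. Replacing $N$ by $E$ costs $C\|B\|$. A $1/n$-net of $\Omega$ completes the proof of \eqref{eq:iso}.

Since $g(z_0)=1$ and $g'(z_0)=-\lambda/s$, Cauchy's formula gives
\begin{equation}\label{eq:G2}
U^{*\top}G(z_0)^2U^*=(\lambda/s)I+O(\delta).
\end{equation}

\paragraph{Step 3. Blockwise bounds.}
Let $T(z)=G(z)\mathbf 1$, where $\mathbf 1$ denotes a column of identity blocks. For a set $S$ of at most $m$ indices, define $G^{(S)}$ and $T^{(S)}$ in the same way after deleting the block rows and columns of $E$ in $S$. Set them to zero if the remaining matrix has norm at least $z_1$. They are independent of the deleted rows. Block inversion gives
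\begin{equation}\label{eq:schur}
T_S=G_{SS}\big(\mathbf 1+E_{S,S^c}T^{(S)}\big),\qquad T_{S^c}=T^{(S)}+G^{(S)}E_{S^c,S}T_S .
\end{equation}
In particular, $\|T_{S^c}-T^{(S)}\|\le C\|T\|_\infty$ and $\|T^{(S)}\|_\infty\le C\|T\|_\infty$.

Let $Y=(Y_k)_{k\notin S}$ be a real block column independent of the deleted rows, with $\|Y\|\le C\sqrt n$. For $j\in S$ put $\Sigma_j=D^{-1}\sum_{k\notin S}A_{jk}Y_k^\top Y_k$. Matrix Bernstein gives, with high probability,
\begin{equation}\label{eq:bern}
\Big\|\sum_{k\notin S}B_{jk}Y_k\Big\|\le C\delta\|Y\|_\infty,\qquad \Big\|\Sigma_j-\frac{Y^\top Y}n\Big\|\le C\big(\delta\|Y\|_\infty+\delta^2\|Y\|_\infty^2\big).
\end{equation}
For the second bound, the variance parameter is at most $\|Y\|_\infty^2\|Y\|^2/(nD)$. Conditioning on $A$ and $Y$, we can also write
\begin{equation}\label{eq:Xi}
\sum_{k\notin S}N_{jk}Y_k=\lambda^{-1/2}\,\Xi_j\Sigma_j^{1/2},\qquad j\in S,
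\end{equation}
with independent standard Gaussian matrices $\Xi_j$. Extra randomness is needed only when $\Sigma_j$ is singular. With high probability $\|\Xi_j\|\le C\mu\sqrt\lambda$.

Apply \eqref{eq:schur}--\eqref{eq:Xi} with $S=\{j\}$ to the real and imaginary parts of $T^{(S)}(z)$. We obtain $\|T_j(z)\|\le C\mu(1+\delta\|T(z)\|_\infty)$ for every $j$ and every $z$ in a $1/n$-net of $\Omega$. Now $\mu\delta\to0$, and $T$ is $C\sqrt n$-Lipschitz in $z$. Hence, with high probability,
\begin{equation}\label{eq:deloc}
\sup_{z\in\Omega}\|T(z)\|_\infty\le C\mu .
\end{equation}

\paragraph{Step 4. The eigenvectors.}
For real $z>\|E\|$, the number of eigenvalues of $X/D$ above $z$ equals the number of eigenvalues of $U^{*\top}G(z)U^*$ above $1$. Apply \eqref{eq:iso} at $z_0\pm C'\delta$ with $C'$ large. The diagonal matrix $\Lambda$ of the top $d$ eigenvalues of $X/D$ then satisfies $\|\Lambda-z_0I\|\le C'\delta$.

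The eigenvalue equation says that the $i$th column of $\sqrt n\,U$ is $T(\Lambda_{ii})H^\top e_i$. Writing $T(z)=\sum_lT_{[l]}(z-z_0)^l$, we get
\[
\sqrt n\,U=\sum_{l\ge0}T_{[l]}H^\top(\Lambda-z_0I)^l .
\]
Cauchy's estimates give $\|T_{[l]}\|\le C\sqrt n\,\eta^{-l}$ and, by \eqref{eq:deloc}, $\|T_{[l]}\|_\infty\le C\mu\eta^{-l}$. Therefore
\[
\|U-G(z_0)U^*H^\top\|\le C\delta,\qquad\|\sqrt n\,U-T(z_0)H^\top\|_\infty\le C\mu\delta .
\]
The first bound, $U^\top U=I$ and \eqref{eq:G2} imply $HH^\top=(s/\lambda)I+O(\delta)$. Hence $\sqrt{\lambda/s}\,H^\top O=I+O(\delta)$. The left side equals $n^{-1}\sum_jV_j$, which proves the second assertion. The second bound now gives $V_j=T_j(z_0)+O(\mu\delta)$.

\paragraph{Step 5. Putting things together.}
Take the given $S$ and $Y=T^{(S)}(z_0)$. By \eqref{eq:schur}, \eqref{eq:deloc} and \eqref{eq:G2},
\[
\|Y\|_\infty\le C\mu,\qquad Y^\top Y/n=(\lambda/s)I+O(\delta+\mu/\sqrt n).
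\]
Since $1/\sqrt n\le\delta$, \eqref{eq:bern} gives $\Sigma_j=(\lambda/s)I+O(\mu\delta)$. By \eqref{eq:bern} and \eqref{eq:Xi}, block $j$ of $\mathbf 1+E_{S,S^c}Y$ equals $I+\Xi_j/\sqrt s+O(\mu^2\delta)$. Finally, $G_{SS}(z_0)=I+O(\delta)$ by \eqref{eq:iso}. So \eqref{eq:schur} yields $T_j(z_0)=\bar V_j+O(\mu^2\delta)$ for $j\in S$. \qed

\subsection{Proofs of Theorem~\ref{thm:intro} and Theorem~\ref{thm:growing}}
\paragraph{Step 1. Upper bound on the risk.}
This step uses only \eqref{eq:A}. By \eqref{eq:transfer},
\[
\p(\tilde Z_2\ne I)\le\sum_{k=2}^dd^k\,\p(\bar f_{R_k}\le Ck\varepsilon)+n^{-K}+e^{-K\lambda},
\]
where $R_k$ is any $k$-cycle. We have $\varepsilon\to0$ and $\log d=o(\lambda)$. Markov's inequality and \eqref{eq:long} with $\tau=(1-\gamma)/2$ bound the $k$th term by $e^{-ck\lambda}$. So the terms with $k>k_0$ sum to at most $e^{-\lambda}$, for a constant $k_0$. For fixed $\tau<1$, \eqref{eq:short} bounds each remaining term by $e^{-(\Psi(\tau)-o(1))\lambda/2}$. Optimizing over $\tau$ gives
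\[
\E\ell(\tilde Z)\le e^{-(\psi(\gamma)-o(1))\lambda/2}+n^{-K}.
\]
Since $\psi(0)=1$, this proves Theorem~\ref{thm:intro}. From now on $\lambda=O(\log n)$.

\paragraph{Step 2. The typical loss.}
Let $\mathcal D$ be the set of matrices $V$ for which all entries of $V-I$ and $VV^\top-(\lambda/s)I$ are at most $\lambda^{-1/3}$ in absolute value. Gaussian and chi-square tail bounds, with a union bound over at most $2\lambda^2$ entries, show that $\bar V_1$ and $V_1$ lie in $\mathcal D$ with probability tending to one.

Suppose $\bar V_1$ satisfies these bounds up to a factor $2$. For a $k$-cycle, the mean and variance in \eqref{eq:cond} are then $k(1+o(1))$ and $2k\lambda s^{-2}(1+o(1))$, uniformly. So
\begin{equation}\label{eq:typ}
\p\big(\bar f_R\le\pm Ck\varepsilon\mid\bar V_1\big)=\exp\big(-(1+o(1))k(1-\gamma)^2\lambda/4\big).
\end{equation}
Summing over cycles gives $\E[\ell_0(\tilde Z)\mathbb I\{V_1\in\mathcal D\}]\le e^{-((1-\gamma)^2-o(1))\lambda/2}$. Markov's inequality proves the first bound in \eqref{eq:quenched}, even for $\ell_0$.

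For the second bound, observe that
\[
\sqrt{\lambda/s}\,\check MO=\frac1n\sum_k\tilde Z_k^\top V_k=I+O\Big(\varepsilon+\sqrt{\ell_0(\tilde Z)}\Big).
\]
On the event $\ell_0(\tilde Z)\le e^{-c\lambda}$, the estimate $\check Z_j$ is therefore the rounding of $\bar V_j+o(1)$. By \eqref{eq:cond} with anchor $I$, a given $k$-cycle wins with probability at most $e^{-(1-o(1))ks/4}$. Sum over cycles and apply Markov's inequality again.

For the lower bound on the loss, fix $u\in\mathcal U$ and $b>\sqrt{1-\gamma}$, and put $y=V_1^\top u$. Define
\[
\mathcal C_j=\big\{|y|\ge1/2,\ \ip{V_j^\top u-u}{y/|y|}\le-b\big\}.
\]
If $V_1\in\mathcal D$, then $\ip uy/|y|=\sqrt{1-\gamma}+o(1)$, so $\mathcal C_j$ forces $f_u(V_j,V_1)<0$. For the Gaussian blocks, the inner products in $\mathcal C_j$ are independent $\mathcal N(0,1/s)$ variables given $\bar V_1$. Since $\varepsilon s\to0$, we get $\p(\mathcal C_2)\sim Q(b\sqrt s)$ and $\p(\mathcal C_2\cap\mathcal C_3)\sim Q(b\sqrt s)^2$. If $b$ is close to $\sqrt{1-\gamma}$, the hypothesis gives $nQ(b\sqrt s)\to\infty$. By Chebyshev's inequality, $\ell_0(\tilde Z)\ge Q(b\sqrt s)/2$ with probability tending to one. Now use \eqref{eq:loss} and take $b$ sufficiently close to $\sqrt{1-\gamma}$.

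\paragraph{Step 3. Lower bound on the risk.}
If $\gamma=0$, condition on $\bar V_1\in\mathcal D$. By \eqref{eq:typ} and conditional independence, $\p(\tilde Z_2\ne I,\tilde Z_3=I)\ge e^{-(1+o(1))\lambda/2}$.

Let $\gamma>0$, and fix $u\in\mathcal U$ and $\tau\in(\tau_*,1)$. Let $\p_\tau$ be the law of $(\bar V_1,\bar V_2,\bar V_3)$ tilted by $e^{-\tau s\bar f_u/2}$. We have $\bar f_u=|x^+|^2-|x^-|^2$, where $x^\pm=(\bar V_2\pm\bar V_1)^\top u/\sqrt2$. Under $\p_\tau$ these vectors are independent, with laws
\[
\mathcal N\Big(\frac{\sqrt2\,u}{1+\tau},\frac I{s(1+\tau)}\Big)\qquad\text{and}\qquad\mathcal N\Big(0,\frac I{s(1-\tau)}\Big).
\]
The remaining coordinates are unchanged. Consequently, in $\p_\tau$-probability,
\[
\bar f_u\to\frac2{(1+\tau)^2}-\frac\gamma{1-\gamma}\cdot\frac{2\tau}{1-\tau^2}=\frac{\Psi'(\tau)}{1-\gamma}<0 .
\]
Also, $\bar V_1$ has mean $I-\beta uu^\top$ with $\beta=\tau/(1+\tau)<1/2$, and its entries have variance $O(1/s)$. As in Step 2, the entries of $\bar V_3\bar V_1^\top-(I-\beta uu^\top)$ tend to zero uniformly in $\p_\tau$-probability. In each row of $I-\beta uu^\top$, the diagonal entry exceeds all others by at least $1/2$.

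We thus have an event of $\p_\tau$-probability $1-o(1)$ on which, by \eqref{eq:transfer}, $\tilde Z_2\ne I$ and $\tilde Z_3=I$. On this event, the equality case of \eqref{eq:short} gives
\[
d\p/d\p_\tau=\exp\big(-(\Psi(\tau)-\tau\Psi'(\tau)+o(1))\lambda/2\big).
\]
Letting $\tau\downarrow\tau_*$ proves \eqref{eq:annealed}. \qed

\subsection{Proofs of Theorem~\ref{thm:risk} and Theorem~\ref{thm:law}}
Here $d$ is fixed, and the errors in \eqref{eq:transfer} and Lemma~\ref{lem:anchor} are $o(1/s)$. Distinct $u,u'\in\mathcal U$ satisfy $|\ip u{u'}|\le1/2$. Hence, for every matrix $Y$,
\begin{equation}\label{eq:32}
|Y^\top u|^2+|Y^\top u'|^2\le\tfrac32\fn Y^2 .
\end{equation}

\paragraph{Step 1. The risk of $\tilde Z$.}
Apply \eqref{eq:short} with $\tau=1$. A cycle of length at least $3$ has margin at most $o(1/s)$ with probability $O(e^{-s/2})$. Such cycles exist only if $d\ge3$, and then $e^{-s/2}=o(q_n)$. So only transpositions contribute. Lemma~\ref{lem:transp}, with both signs of $t_n$, gives
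\[
\p(\tilde Z_2\ne I)\sim\binom d2q_n,\qquad\p(\tilde Z_2\ne I,\tilde Z_3\ne I)=o(q_n).
\]
By \eqref{eq:loss}, $\E\ell(\tilde Z)\sim\binom d2q_n$. The stated form follows from $Q(\sqrt s)\sim e^{-s/2}/\sqrt{2\pi s}$ and $s\sim\lambda$.

\paragraph{Step 2. Errors given the anchor.}
Let $t_n=o(1/s)$. We claim that, uniformly for $\Xi_1$ in a compact set,
\begin{equation}\label{eq:given}
\p\big(\bar f_R\le t_n\text{ for some cycle }R\mid\Xi_1\big)\sim r_n\,\rho(\Xi_1).
\end{equation}
By \eqref{eq:cond}, a $k$-cycle contributes $e^{-(k+o(1))s/4}$, which is negligible for $k\ge3$. For a transposition put $y=\bar V_1^\top u$. Then
\[
\frac{s\ip uy^2}{|y|^2}=s-\frac{|(I-uu^\top)\Xi_1^\top u|^2}{|y|^2},\qquad|y|\to1 .
\]
So its contribution is
\[
Q\big(\sqrt s\,\ip uy/|y|+o(s^{-1/2})\big)\sim Q(\sqrt s)\exp\big(|(I-uu^\top)\Xi_1^\top u|^2/2\big).
\]
The event for $u$ requires $|(\bar V_2-I)^\top u|\ge1-o(1)$. By \eqref{eq:32}, two such events together require $\fn{\bar V_2-I}^2\ge4/3-o(1)$. This has probability $e^{-(2/3+o(1))s}=o(r_n)$, and \eqref{eq:given} follows.

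\paragraph{Step 3. The estimator $\hat Z$.}
By Lemma~\ref{lem:anchor}, $\hat Z_j\hat P$ is the rounding of $\bar V_j+o(1/s)$. This is the case $\Xi_1=0$ of \eqref{eq:given}, and $\rho(0)=1$. By independence, any fixed number $k$ of distinct indices all satisfy $\hat Z_j\hat P\ne I$ with probability $(1+o(1))r_n^k$. With \eqref{eq:loss}, the cases $k=1,2$ give $\E\ell(\hat Z)\sim r_n$. They also give $\ell(\hat Z)/r_n\to1$ in probability when $nr_n\to\infty$. When $nr_n\to\nu$, the factorial moments of the number of errors converge to $\nu^k$, which gives the Poisson limit.

\paragraph{Step 4. The law of $\ell(\tilde Z)$.}
Put $\Theta=\sqrt s(V_1-I)$. Outside the exceptional event, $\Theta=\Xi_1+o(1)$. Let $\varphi\ge0$ be continuous with compact support. By \eqref{eq:given} and conditional independence, for each fixed $k\ge0$,
\begin{equation}\label{eq:moments}
\E\Big[\varphi(\Theta)\prod_{j=2}^{k+1}\mathbb I\{\tilde Z_j\ne I\}\Big]=r_n^k\Big(\E\big[\varphi(\Xi)\rho(\Xi)^k\big]+o(1)\Big).
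\end{equation}

Suppose $nr_n\to\infty$. Expand the square and apply \eqref{eq:moments} to $\varphi$, $\varphi\rho$ and $\varphi\rho^2$ to obtain
\[
\E\big[\varphi(\Theta)\big(\ell_0(\tilde Z)/r_n-\rho(\Theta)\big)^2\big]\to0 .
\]
Since $\Theta\Rightarrow\Xi$, it follows that $\ell_0(\tilde Z)/r_n\Rightarrow\rho$.

Suppose $nr_n\to\nu$. Under the weight $\varphi(\Theta)$, the factorial moments of $n\ell_0(\tilde Z)$ converge to $\E[\varphi(\Xi)(\nu\rho(\Xi))^k]$. The intensity is bounded on the support of $\varphi$, so these moments determine the weighted mixed Poisson law. Let $\varphi$ increase to $1$.

In both cases $\ell=\ell_0$ with probability tending to one, by \eqref{eq:loss}. \qed

\subsection{Proof of Theorem~\ref{thm:group}}
For $x\in[0,1]$ and $\tau\in[0,1)$,
\begin{equation}\label{eq:sup}
\frac{2\tau(1-\tau)x}{1-\tau^2x}\le1-\sqrt{1-x}\le x .
\end{equation}
Indeed, with $w=\sqrt{1-x}$, the first inequality rearranges to $(1-w)(1-\tau(1+w))^2\ge0$. Hence $\kappa(R)\le\Delta(R)$. For $R\ne I$ we also have $\kappa(R)\ge\phi_R(1/2)>\Delta(R)/2$. The equality case $\tau=1/(1+w)$ shows that a reflection has $\kappa=\Delta=1$, and that a plane rotation through $2\pi/k$, $k\ge3$, has $\kappa=2-2\cos(\pi/k)$.

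\paragraph{Step 1. The aggregated estimator.}
Proposition~\ref{prop:gauss} and $U^\top U=I$ give $n^{-1}\sum_j\fn{\sqrt n\,U_jO-I}^2=o(1)$. So the minimum defining $Z^{\rm all}$ is $o(n)$. Some index $j$ then has both $\sqrt n\,U_jO=I+o(1)$ and $\sqrt n\,U_jM^\top=Z_j^{\rm all}+o(1)$. Hence $O^\top M^\top$ is within $o(1)$ of an element of $\G$. Up to that element, each $Z_j^{\rm all}$ is the rounding of $\bar V_j+o(1)$. The margin $f_R(\bar V_j,I)$ has law $\mathcal N(2\Delta(R),4\Delta(R)/s)$. The formula for the risk follows from \eqref{eq:loss} and the independence of $\bar V_2$ and $\bar V_3$.

\paragraph{Step 2. The single anchor.}
The upper bound follows from \eqref{eq:transfer}, Lemma~\ref{lem:laplace} and Markov's inequality. For the lower bound take $R$ with $\kappa(R)=\kone$. We construct $(V,V')$ with $f_R(V,V')=0$ and cost $\kone$, in the coordinates $x_i^\pm$ of \eqref{eq:coords} below.

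The function $\phi_R$ extends smoothly to $[0,1]$, because a term with $c_i=1$ equals $2\tau/(1+\tau)$. Let $\tau>0$ be a maximizer on $[0,1]$. Set $x_i^\pm=\bar x_i^\pm/(1\pm\tau c_i)$, with $x_i^-=0$ if $c_i=1$. Differentiating \eqref{eq:phi} shows that this point has margin $\phi_R'(\tau)$ and cost $\phi_R(\tau)-\tau\phi_R'(\tau)$. If $\phi_R'(\tau)=0$, it is the required point. Otherwise $\tau=1$ and $\phi_R'(1)>0$. Since $\phi_R(1)>0$, some $c_i$ equals $1$. Replace that $x_i^-$ by a vector of squared length $\phi_R'(1)$. The margin becomes $0$ and the cost becomes $\phi_R(1)=\kone$.

Since $f_R(V,V')=f_{R^\top}(V',V)$, we may assume $\fn{V'-I}^2\le\kone/2<\kall$. Then for every $R'\in\G\setminus\{I\}$,
\[
f_{R'}(I,V')\ge2\Delta(R')-2\sqrt{\Delta(R')}\,\fn{V'-I}>0 .
\]
A nonzero bilinear form has no local minimum, so $f_R$ takes negative values arbitrarily close to $(V,V')$. For each $\zeta>0$ we thus find a fixed ball of triples $(\bar V_1,\bar V_2,\bar V_3)$ near $(V',V,I)$ with three properties. The cost is below $\kone+\zeta$. The margin $f_R(\bar V_2,\bar V_1)$ is below $-c$. All margins $f_{R'}(\bar V_3,\bar V_1)$ are above $c$. This ball has probability at least $e^{-(\kone+\zeta+o(1))s/2}$, and on it $\tilde Z_2\ne I=\tilde Z_3$. This proves (i).

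\paragraph{Step 3. Reflection groups.}
Here $\kall\le1$. Suppose $\G$ is not simply laced. If $\kall<1$, an element attaining $\kall$ has all $c_i<1$, and \eqref{eq:sup} gives $\kone<\kall$. If $\kall=1$, we use that two Coxeter generators have as their product a plane rotation through $2\pi/k$ with $k\ge4$. This gives $\kone\le2-\sqrt2<1$.

Now let $\G$ be simply laced. It suffices to show that $\kappa(R)\ge1$ for every $R\ne I$. Let $\mathcal L$ be the root lattice, with roots of squared length $2$. It is an even lattice preserved by $\G$, so $\tr(I-R)$ is an integer. Since $\kappa(R)>\tr(I-R)/4$, we may assume $\tr(I-R)\le3$.

Let $\mathcal F$ be the range of $I-R$. The characteristic polynomial of $R$ on $\mathcal F$ is a product of cyclotomic polynomials $\Phi_k$ with $k\ge2$. Each factor contributes its degree minus the sum of its roots to $\tr(I-R)$. The contribution is $1$ for $\Phi_6$, $2$ for $\Phi_2$ and $\Phi_4$, $3$ for $\Phi_3$ and $\Phi_{10}$, and at least $4$ otherwise. If the polynomial is $\Phi_2$ or $\Phi_3$, then $R$ is a reflection or a plane rotation through $2\pi/3$, and $\kappa(R)=1$. The other possibilities are
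\begin{equation}\label{eq:list}
\Phi_4,\quad\Phi_6,\quad\Phi_2\Phi_6,\quad\Phi_{10},\quad\Phi_4\Phi_6,\quad\Phi_6^2,\quad\Phi_6^3 .
\end{equation}
Each has degree $2$, $3$, $4$ or $6$, and takes the value $1$ or $2$ at $1$.

We exclude them by a determinant argument. Every reflection in $\G$ acts trivially on $\mathcal L^*/\mathcal L$, where $\mathcal L^*$ is the dual lattice. Hence $(I-R)\mathcal L^*\subset\mathcal L$. The sublattice $\mathcal L_{\mathcal F}=\mathcal L\cap\mathcal F$ is primitive and spans $\mathcal F$, so the orthogonal projection of $\mathcal L^*$ onto $\mathcal F$ is $\mathcal L_{\mathcal F}^*$. Since $I-R$ vanishes on $\mathcal F^\perp$, we get $(I-R)\mathcal L_{\mathcal F}^*\subset\mathcal L_{\mathcal F}$. Therefore
\[
\det\big((I-R)|_{\mathcal F}\big)\ge[\mathcal L_{\mathcal F}^*:\mathcal L_{\mathcal F}]=\det\mathcal L_{\mathcal F}.
\]
By the known Hermite constants \cite[Chapter 1]{CS}, a lattice of rank $2,3,4,6$ with minimal squared length at least $2$ has Gram determinant at least $3,4,4,3$, respectively. This rules out every polynomial in \eqref{eq:list} and proves (ii).

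For (iii), a signed permutation $R\ne I$ has $\tr(I-R)\ge2$. Equality holds only for reflections and quarter turns, which have $\kappa=1$ and $\kappa=2-\sqrt2$. All other elements have $\kappa(R)>3/4>2-\sqrt2$. \qed

\subsection{Proofs of the Helper Lemmas}\label{sec:helper}
\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Take a singular value decomposition $Y=(I-R)/2=\sum_ic_ia_ib_i^\top$. Since $Y^\top Y=(Y+Y^\top)/2$, we have $\ip{a_i}{b_i}=c_i$ whenever $c_i>0$. Use the orthogonal change of coordinates
\begin{equation}\label{eq:coords}
x_i^\pm=\frac{V^\top a_i\pm V'^\top b_i}{\sqrt2},\qquad\text{in which}\qquad f_R(V,V')=\sum_ic_i\big(|x_i^+|^2-|x_i^-|^2\big).
\end{equation}
The point $(I,I)$ has coordinates $\bar x_i^\pm=(a_i\pm b_i)/\sqrt2$, and $|\bar x_i^\pm|^2=1\pm c_i$ when $c_i>0$. At $(\bar V_2,\bar V_1)$, the $x_i^\pm$ are independent with laws $\mathcal N(\bar x_i^\pm,I/s)$. If $x$ has law $\mathcal N(\bar x,I_d/s)$ and $t>-1$, then
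\[
\E e^{-ts|x|^2/2}=(1+t)^{-d/2}\exp\Big(-\frac s2\cdot\frac{t|\bar x|^2}{1+t}\Big).
\]
Multiply these expressions with $t=\pm\tau c_i$, and use
\begin{equation}\label{eq:phi}
\sum_i\Big(\frac{\tau c_i(1+c_i)}{1+\tau c_i}-\frac{\tau c_i(1-c_i)}{1-\tau c_i}\Big)=\phi_R(\tau).
\end{equation}
This gives the stated formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
A $k$-cycle has $\sum_ic_i^2=k/2$. For \eqref{eq:short}, apply Lemma~\ref{lem:laplace} at $2\tau/k$. We have $\prod_i(1-4\tau^2c_i^2/k^2)\ge1-2\tau^2/k$, so it remains to show $\phi_R(2\tau/k)\ge2\tau/(1+\tau)$. For $k=2$ both inequalities are equalities. For $k=3$ the nonzero $c_i^2$ are $3/4$ and $3/4$, and
\[
\phi_R(2\tau/3)=\frac{2\tau(1-2\tau/3)}{1-\tau^2/3}\ge\frac{2\tau}{1+\tau},
\]
because $\tau\ge\tau^2$. For $k\ge4$, we have $\phi_R(2\tau/k)\ge2\tau(1-2\tau/k)\ge2\tau(1-\tau/2)\ge2\tau/(1+\tau)$.

For \eqref{eq:long}, use $\phi_R(\tau)\ge k\tau(1-\tau)$ and $-\log(1-x)\le2x$ for $x\le1/4$. The logarithm of the expectation is then at most $dk\tau^2/2-sk\tau(1-\tau)/2=-k\tau(s-\tau\lambda)/2$.
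\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transp}]
Put $x=\bar V_2^\top u$, $y=\bar V_1^\top u$ and $x^\pm=(x\pm y)/\sqrt2$. Then $s|x^-|^2$ is a $\chi^2_d$ variable independent of $x^+$, and $\mathcal A_{u,2}=\{|x^-|^2\ge|x^+|^2-t_n\}$. The function $w(t)=e^{t/2}\p(\chi_d^2\ge t)$ is at most $C(1+|t|)^{d/2-1}$, and $w(t)\sim(t/2)^{d/2-1}/\Gamma(d/2)$ as $t\to\infty$. Tilting the law of $x^+$ by $e^{-s|x^+|^2/2}$ gives
\[
\p(\mathcal A_{u,2})=e^{st_n/2}\,2^{-d/2}e^{-s/2}\;\E\,w\Big(\tfrac12|\sqrt s\,u+\xi|^2-st_n\Big),
\]
where $\xi$ is a standard Gaussian vector. By dominated convergence, the last expectation is asymptotic to $(s/4)^{d/2-1}/\Gamma(d/2)$. This proves the first assertion.

Let $\mathcal J=\sum_{j\le3}\fn{\bar V_j-I}^2$. Since $s\mathcal J$ is chi-square with $3d^2$ degrees of freedom, $\p(\mathcal J\ge a)=e^{-(a+o(1))s/2}$ for fixed $a>0$. If $u'\ne u$, add the identities \eqref{eq:thales} for the two events and use \eqref{eq:32}. This gives $\mathcal J\ge4/3-o(1)$ on the intersection, which therefore has probability $o(q_n)$.

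It remains to treat $u'=u$ and $j=3$. Condition on $\mathcal A_{u,2}$. Its probability is $e^{-(1+o(1))s/2}$, so $\mathcal J\le1+o_\p(1)$ under the conditional law. On the other hand, \eqref{eq:thales} gives
\[
\mathcal J\ge1+|x+y-u|^2-2\ip xy+\fn{\bar V_3-I}^2,\qquad2\ip xy\le t_n .
\]
Hence $x+y\to u$, $\ip xy\to0$ and $\bar V_3\to I$ in conditional probability. It follows that $|x-y|\to1$. The event $\mathcal A_{u,2}$ involves $x-y$ only through its length, so the direction $\omega$ of $x-y$ remains uniform on the sphere. Therefore
\[
f_u(\bar V_3,\bar V_1)=2\ip uy+o_\p(1)=1-\ip u\omega+o_\p(1).
\]
Since $d\ge2$, we have $1-\ip u\omega>0$ almost surely. Thus $\p(\mathcal A_{u,3}\mid\mathcal A_{u,2})\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
The rows of $\sqrt{\lambda/s}\,MO$ are optimal $d$-means centers for the rows of the $V_j$. We have $n^{-1}\sum_jV_j^\top V_j=(\lambda/s)I$. With Proposition~\ref{prop:gauss} this gives
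\[
\frac1n\sum_j\fn{V_j-I}^2=\frac{d^2}s+O(\varepsilon)\le\frac C\lambda .
\]
So the optimal clustering cost is at most $Cn/\lambda$. By the triangle inequality, each $e_a$ is within $C/\sqrt\lambda$ of a center. This matches the centers with $e_1,\dots,e_d$ and defines $\hat P$.

Let $\mathcal B=\{j:\fn{V_j-I}>1/4\}$. For $j\notin\mathcal B$, the $a$th row of $V_j$ is assigned to the center near $e_a$. By Proposition~\ref{prop:gauss}, any $m$ given indices all lie in $\mathcal B$ with probability at most $e^{-cm\lambda}+n^{-K'}$, where $c$ does not depend on $m$ and $K'$ is arbitrary. Markov's inequality for $\binom{|\mathcal B|}m$ gives
\[
\p\big(|\mathcal B|\ge n/\lambda^3\big)\le(2\lambda^3)^m\big(e^{-cm\lambda}+n^{-K'}\big)\le e^{-(K+1)\lambda}
\]
for large fixed $m$ and $K'$.

Suppose $|\mathcal B|<n/\lambda^3$. By the Cauchy--Schwarz inequality, the rows of the blocks in $\mathcal B$ have total length at most $C|\mathcal B|+C\sqrt{|\mathcal B|n/\lambda}\le Cn/\lambda^2$. Each center is the mean of its cluster. Hence the center near $e_a$ is within $C/\lambda^2$ of the $a$th row of $n^{-1}\sum_jV_j=I+O(\varepsilon)$.
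\end{proof}

\end{document}
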